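\documentclass[aps,pra,eqsecnum,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cd}{\mathbb{C}^d}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{The price in entanglement of estimating a unitary operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to constants, how the best mean infidelity for estimating $U\in SU(d)$ from $N$ noiseless parallel uses depends on the entanglement of the input state. For fixed $d$ and relative entropy of entanglement at most $E$, it is $\max\{N^{-1}e^{-2E/(d^2-1)},N^{-2}\}$. With at most $s\geq1$ ebits across each cut of the chain of particles and entanglement depth at most $k$, it is $\min\{1,d^3/(N(d+\kappa))\}$, where $\kappa=\min\{k,Ns/d^2,N/d\}$, and the constants are universal. This second risk is attained by cat states measured one particle at a time in adaptively chosen bases. The lower bounds come from an inequality of van Trees type that involves entanglement and holds for every unitary model $\exp(-i\sum_a\theta_aH_a)$.
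\end{abstract}
\maketitle

\section{Introduction}

This paper is about the following question: ``How much precision does a given amount of entanglement buy?''

We ask it for the estimation of an unknown $U\in SU(d)$. One prepares $N$ particles in a joint state, the \emph{probe}, sends each of them once through the device, and measures the output. The risk is the mean infidelity of the estimate.

The form of the optimal probe was found in \cite{Acin,CDS}. Kahn \cite{Kahn} then proved that the optimal rate is $1/N^2$ for every $d$, against $1/N$ when the particles are not entangled with each other. The optimal risk is now known to be of order $d^4/N^2$ \cite{YRC,HKOT,YKS}. Its constant is known for $d\leq3$ \cite{YYM}, and the same order has been reached in squared diamond distance \cite{HLY}. These works put no limit on the entanglement of the probe.

The role of entanglement has mostly been studied through the quantum Fisher information. That information is bounded in terms of the number of mutually entangled particles \cite{Hyllus,Toth}. But it can grow like $N^2$ with a bounded \emph{amount} of entanglement, as for GHZ states and Ballester's probes for $SU(d)$ \cite{Ballester}. It can even grow almost like $N^2$ with vanishing entanglement \cite{Augusiak}. See \cite{Saha,little} for recent work on precision under entanglement constraints. Augusiak \emph{et al.} \cite{Augusiak} leave open what happens in single-shot Bayesian estimation, and expect much stricter requirements. Entropic bounds exist in that setting \cite{HallWiseman,Nair,Hayashi}, but they are expressed through the asymmetry or the energy of the probe.

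The closest quantitative result is that of Zheng, Wang, Yu and Zhang \cite{Zheng}. For independent nonadaptive sequential experiments with a memory of dimension $K$, they show that diamond error $\eps$ needs $\Omega(\min\{d^2/\eps^2,\,d^{5/2}/(\eps\sqrt{\log dK})\})$ uses. They match this up to a logarithm when there is no memory. Their proof adds up Holevo bounds over separately measured experiments, so it does not apply to one probe entangled along its whole length and measured collectively.

\medskip

We answer the question for two ways of counting entanglement. Write $p=d^2-1$ for the number of parameters.

The first count is the total amount, measured by the relative entropy $E$ to fully separable states. For fixed $d$, the best risk is
\begin{equation}\label{one}
R\asymp_d\max\left\{\frac{e^{-2E/p}}{N},\ \frac1{N^2}\right\}.
\end{equation}
Thus, between the classical and Heisenberg limits, each further bit of precision on each parameter costs one ebit. The $1/N^2$ rate costs $\frac p2\log_2N+O(1)$ ebits. A probe with bounded entanglement, used once, cannot beat the $1/N$ rate, whatever its Fisher information. This confirms the expectation of \cite{Augusiak} in a sharp form.

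The second count is local. Put the particles on a line, allow $s\geq1$ ebits across each cut, and allow entangled groups of at most $k$ particles. Then, with universal constants,
\begin{equation}\label{two}
R\asymp\min\left\{1,\ \frac{d^3}{N(d+\kappa)}\right\},\qquad
\kappa=\min\left\{k,\ \frac{Ns}{d^2},\ \frac Nd\right\}.
\end{equation}
For $k=N\geq d^3$ this reads $R\asymp d^5/(N^2\min\{s,d\})$. The risk is inversely proportional to the entanglement entropy, until that entropy reaches $d$. So one ebit per cut gives the $1/N^2$ rate, whereas the optimal order $d^4/N^2$ needs $\Omega(d)$ ebits. The upper bound in \eqref{two} uses neither an ancilla nor a collective measurement. It does adapt the measurement bases to earlier outcomes, which the model of \cite{Zheng} forbids.

Section \ref{problem} fixes the definitions. Section \ref{lower} proves the lower bounds, starting from an inequality for general unitary models (Theorem \ref{master}). Section \ref{total} builds the probes for \eqref{one}. Sections \ref{parities} and \ref{refine} study the cat states used for \eqref{two}. Section \ref{final} assembles them and states the results as Theorem \ref{main}.

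\section{Statement of the problem}\label{problem}

There are $N$ \emph{sites}. Each consists of a particle with space $\Cd$ and an arbitrary finite-dimensional ancilla. A probe is a state $\rho$ of all the sites. The operation $U^{\otimes N}$ acts on the particles, and any measurement may follow. As in \cite{Kahn}, the cost is
\[
\Delta(U,\hat U)=1-\frac{|\Tr U^*\hat U|^2}{d^2}=\frac1d\min_{\lambda\in\mathbb C}\|\hat U-\lambda U\|_2^2 .
\]
Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $\|\cdot\|$ will be the operator norm or the Euclidean norm of a vector. The cost ignores global phases. Its square root is the trace distance between Choi states, so it obeys the triangle inequality.

Let $R(\rho)$ be the infimum, over measurements, of the Bayes risk for the Haar prior. Given a measurement, we may first apply a Haar-random $V$ to every output particle, and then multiply the estimate by $V^*$. The risk at every $U$ then equals the original Bayes risk. Hence $R(\rho)$ is also the minimax risk of the probe, and it is at least the optimal Bayes risk for any other prior.

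A pure state is \emph{$n$-producible} if it is a product over groups of at most $n$ sites. Mixtures of such states are also called $n$-producible. We set
\[
E_n(\rho)=\min\{D(\rho\|\sigma):\ \sigma\text{ is $n$-producible}\},
\]
where $D$ is the relative entropy. Logarithms are natural. The function $E_n$ is convex, and $E_1$ is the multipartite relative entropy of entanglement \cite{Vedral}.

For a pure state, let $S_t$ be the von Neumann entropy of the first $t$ sites. We write $\mathcal P(k,s)$ for the set of mixtures of pure $k$-producible states that satisfy
\begin{equation}\label{cuts}
\frac1N\sum_{t=1}^{N-1}S_t\leq s\log2 .
\end{equation}
Only the average over cuts is constrained. Matrix product states with open ends and bond dimension at most $2^s$ belong to $\mathcal P(N,s)$.

The letters $c,C$ denote positive universal constants, and $c_d,C_d$ constants that depend on $d$ only. They may change from line to line. We shall use two known results.

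\begin{thm}[\cite{CDS}; Section IV of \cite{Kahn}]\label{kahn}
For each partition $\lambda$ of $N$ with at most $d$ parts, take a maximally entangled unit vector between the representation space $\mathcal H^\lambda$ and a subspace of the same dimension of its multiplicity space, ancillas included. Superpose these vectors with coefficients proportional to $c(\lambda)\geq0$. Then a covariant measurement has risk
\[
1-\frac{\sum_{\lambda'}\big(\sum_{i=1}^dc(\lambda'-e_i)\big)^2}{d^2\sum_\lambda c(\lambda)^2}.
\]
Here $\lambda'$ runs over the partitions of $N+1$ with at most $d$ parts, and $c$ vanishes on vectors that are not partitions.
\end{thm}

\begin{thm}[Section 2 of \cite{HKOT}]\label{base}
For $0<\eps\leq1$, one can obtain $\Delta(U,\hat U)\leq\eps^2$ with probability at least $2/3$, for every $U$, from at most $Cd^2/\eps^2$ particles. They are prepared in advance in a pure product state, without ancilla, and measured separately.
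\end{thm}

The latter is proved there for the diamond distance, which dominates $\sqrt\Delta$.

\section{Why little entanglement cannot give a fast rate}\label{lower}

We begin with a general model. Let $H_1,\dots,H_p$ be Hermitian operators on one particle, not all zero, with $p$ arbitrary for now. Put $U_\theta=\exp(-i\sum_a\theta_aH_a)$ and
\[
\alpha=\Big\|\sum_aH_a^2\Big\|,\qquad\gamma=\Big\|\sum_aH_a\otimes H_a\Big\|,\qquad\Gamma_n=N\big(\alpha+(n-1)\gamma\big).
\]

\begin{thm}\label{master}
Let $\theta\in\mathbb R^p$ have a prior with $\E\|\theta\|^2\leq pv$, where $v>0$. For any probe $\rho$, any measurement with outcome $X$, and any $n\geq1$, the mutual information satisfies
\begin{equation}\label{info}
I(\theta;X)\leq E_n(\rho)+\frac p2+\frac p2\log\Big(1+\frac{4v\Gamma_n}{p}\Big).
\end{equation}
In particular, for the Gaussian prior $\mathcal N(0,v\mathbf 1)$, every estimator satisfies
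\begin{equation}\label{vt}
\E\|\hat\theta-\theta\|^2\geq e^{-1-2E_n(\rho)/p}\ \frac{p^2}{p/v+4\Gamma_n}.
\end{equation}
\end{thm}

The fraction in \eqref{vt} is the usual van Trees bound for $n$-producible probes. The content of the theorem is that it degrades at a controlled speed as the probe moves away from them. Fisher information cannot show this, since a GHZ state has $E_1=\log2$. Instead, we bound the likelihood of an $n$-producible probe \emph{at every outcome}, by giving complex values to the parameter.

Let $\xi$ be a standard complex Gaussian vector of $\mathbb C^p$, with $\E|\xi_a|^2=1$.

\begin{lem}\label{dyson}
Let $A_1,\dots,A_p$ be Hermitian matrices and $G(z)=\exp(-i\sum_az_aA_a)$. For real $\theta$, $\tau>0$ and a unit vector $\phi$,
\[
\E\|G(\theta+\tau\xi)\phi\|^2\leq e^{\tau^2B},\qquad B=\Big\|\sum_aA_a^2\Big\|.
\]
\end{lem}

\begin{proof}
Put $A_a(t)=G(t\theta)^*A_aG(t\theta)$. By Dyson's expansion, the part of degree $j$ in $\xi$ of $G(\theta)^*G(\theta+\tau\xi)\phi$ is
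\[
(-i\tau)^j\int_{1\geq t_1\geq\dots\geq t_j\geq0}\ \sum_{\vec a}\xi_{a_1}\cdots\xi_{a_j}T_{\vec a}\ \dd t,\qquad T_{\vec a}=A_{a_1}(t_1)\cdots A_{a_j}(t_j)\phi .
\]
Summing over $a_1$, then $a_2$, and so on, gives $\sum\|T_{\vec a}\|^2\leq B^j$. By Wick's formula and the Cauchy--Schwarz inequality, the integrand has mean square at most $j!\,B^j$. The simplex has volume $1/j!$, so the part of degree $j$ has mean square at most $(\tau^2B)^j/j!$. Parts of different degrees are orthogonal, and we sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{master}]
Write the POVM as a density $M(x)$ with respect to a scalar measure. Let $\phi$ be pure and $n$-producible. For $z\in\mathbb C^p$ set
\[
F_z(x)=\|M(x)^{1/2}U_z^{\otimes N}\phi\|^2,\qquad Z_z=\|U_z^{\otimes N}\phi\|^2>0 .
\]
Then $F_z/Z_z$ is a probability density in $x$, and $F_\theta$ is the likelihood for real $\theta$.

Let $\nu_\theta$ be the law of $\theta+\tau\xi$. On a group of $m\leq n$ sites, the collective generators $A_a=\sum_tH_a^{(t)}$ satisfy $\|\sum_aA_a^2\|\leq m\alpha+m(m-1)\gamma$. Since $Z_z$ is a product over the groups, Lemma \ref{dyson} and Jensen's inequality give
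\begin{equation}\label{growth}
\int\log Z_z\ \dd\nu_\theta(z)\leq\tau^2\Gamma_n .
\end{equation}
Next, $F_z(x)$ is the squared norm of a holomorphic vector function of $z$. Its logarithm is therefore subharmonic on complex lines. As the law of $\xi$ is invariant under multiplication by a phase,
\begin{equation}\label{subh}
\int\log F_z(x)\ \dd\nu_\theta(z)\geq\log F_\theta(x).
\end{equation}

Let $\nu$ be the centered Gaussian law on $\mathbb C^p$ with independent real parts of variance $v+\tau^2/2$ and imaginary parts of variance $\tau^2/2$. The probability density $q=\int(F_z/Z_z)\,\dd\nu(z)$ does not depend on $\theta$. Changing measure and using Jensen's inequality, as in PAC-Bayesian arguments \cite{Catoni}, we get
\[
\log q(x)\geq\int\log\frac{F_z(x)}{Z_z}\ \dd\nu_\theta(z)-D(\nu_\theta\|\nu).
\]
With \eqref{growth} and \eqref{subh}, this yields
\begin{equation}\label{dom}
F_\theta(x)\leq q(x)\exp\big(\tau^2\Gamma_n+D(\nu_\theta\|\nu)\big).
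\end{equation}
By averaging, \eqref{dom} holds for the likelihood $F^\sigma_\theta$ of any $n$-producible state $\sigma$, with a suitable probability density $q$.

Let $F^\rho_\theta$ be the likelihood of the actual probe. By monotonicity of relative entropy, $D(F^\rho_\theta\|F^\sigma_\theta)\leq D(\rho\|\sigma)$. Hence
\[
I(\theta;X)\leq\E\,D(F^\rho_\theta\|q)\leq D(\rho\|\sigma)+\tau^2\Gamma_n+\E\,D(\nu_\theta\|\nu).
\]
The formula for the relative entropy of two Gaussians bounds the last term by $\frac p2\log(1+2v/\tau^2)$. Taking $\tau^2=p/(2\Gamma_n)$ proves \eqref{info}.

Finally, if the prior has differential entropy $h$, Shannon's lower bound reads
\begin{equation}\label{shannon}
\E\|\hat\theta-\theta\|^2\geq\frac p{2\pi e}\exp\Big(\frac{2(h-I(\theta;X))}p\Big).
\end{equation}
This last step is the one used in \cite{HallWiseman,Nair}. With $h=\frac p2\log(2\pi ev)$ it gives \eqref{vt}.
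\end{proof}

The freedom to choose $n$ lets us bring in the entropy of the cuts.

\begin{lem}\label{chop}
If $\rho\in\mathcal P(k,s)$, then $E_n(\rho)\leq2Ns\log2/n$ for every $n\geq1$.
\end{lem}

\begin{proof}
By convexity we may assume that $\rho$ is pure and satisfies \eqref{cuts}. For some residue class modulo $n$, the cuts $t$ in that class have $\sum S_t\leq Ns\log2/n$. They divide the line into intervals $J$ of at most $n$ sites. By purity and subadditivity, $S(\rho_J)$ is at most the sum of the entropies of the cuts bounding $J$. The state $\bigotimes_J\rho_J$ is $n$-producible, and $D(\rho\|\bigotimes_J\rho_J)=\sum_JS(\rho_J)$.
\end{proof}

\emph{Remark:} Taking $n=\lceil Ns/p\rceil$ in \eqref{vt} gives, for every model and every $\rho\in\mathcal P(N,s)$,
\[
\E\|\hat\theta-\theta\|^2\geq\frac1{16e}\ \frac{p^2}{p/v+4N\alpha+4N^2\gamma\,s/p}.
\]
The Heisenberg term of the van Trees bound is thus multiplied by $s/p$, the number of ebits per parameter.

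\medskip

From now on $p=d^2-1$.

\begin{prop}\label{sud}
For every probe and every $n\geq1$,
\begin{equation}\label{lb}
R(\rho)\geq c\,e^{-2E_n(\rho)/p}\min\Big\{1,\frac{d^3}{N(d+n)}\Big\},\qquad R(\rho)\geq c\min\Big\{1,\frac{d^4}{N^2}\Big\}.
\end{equation}
\end{prop}

The second bound is known \cite{HKOT,YKS}. We include it because the same argument gives it.

\begin{proof}
Let $(H_a)$ be an orthonormal basis of the traceless Hermitian matrices, and write $H(\theta)=\sum\theta_aH_a$. Then $\sum H_a^2=d-1/d$, and $\sum H_a\otimes H_a$ is the swap minus $1/d$. So $\Gamma_n\leq2N(d+n)$.

For a standard real Gaussian vector $g$, the usual bound on the norm of a Gaussian Hermitian matrix gives $\E\|H(g)\|\leq C\sqrt d$. Thus, for a small universal $c_1$ and $v_0=c_1/d$, the set $\Theta=\{\|H(\theta)\|\leq1/10\}$ has probability at least $1/2$ under $\mathcal N(0,v_0\mathbf 1)$. We take as prior this Gaussian conditioned on $\Theta$. It satisfies $\E\|\theta\|^2\leq2pv_0$. Its density is at most $2(2\pi v_0)^{-p/2}$, so $h\geq\frac p2\log(2\pi v_0)-\log2$. By \eqref{shannon},
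\[
\E\|\hat\theta-\theta\|^2\geq c\,d\,e^{-2I(\theta;X)/p}.
\]

For $\theta,\theta'\in\Theta$, write $H=H(\theta)$ and $H'=H(\theta')$. The matrix
\[
e^{iH'}e^{-iH}-1=i\int_0^1e^{itH'}(H'-H)e^{-itH}\,\dd t
\]
is within $\|\theta-\theta'\|/10$ of the traceless matrix $i(H'-H)$ in Hilbert--Schmidt norm. Hence $d\,\Delta(U_\theta,U_{\theta'})\geq0.81\|\theta-\theta'\|^2$. Given $\hat U$, let $\hat\theta\in\Theta$ minimize $\Delta(U_{\hat\theta},\hat U)$. The triangle inequality gives $\|\hat\theta-\theta\|^2\leq5d\,\Delta(U_\theta,\hat U)$. Therefore
\[
\E\,\Delta(U_\theta,\hat U)\geq c\,e^{-2I(\theta;X)/p},
\]
and \eqref{info} with $v=2v_0$ proves the first bound.

For the second, any unit vector $\phi$ satisfies $\log Z_z\leq2N\|H(\im z)\|$. So \eqref{growth} holds for all $\phi$ with $CN\tau\sqrt d$ on the right. We repeat the proof of \eqref{info} with $\sigma=\rho$ and $\tau=p/(N\sqrt d)$, and obtain $I(\theta;X)\leq Cp+\frac p2\log(1+CN^2/p^2)$.
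\end{proof}

\section{Choice of a probe with given total entanglement}\label{total}

We now show that the exponent $2/p$ in \eqref{lb} is the right one. The probe will be of the form in Theorem \ref{kahn}, and also an explicit superposition of product states. The first description gives its risk, and the second its entanglement.

\begin{prop}\label{squeezed}
There is $K_d\geq1$ such that, whenever $K_d/\sqrt N\leq w\leq1/(2\sqrt d)$, some pure probe $\psi$ with $d$-dimensional ancillas satisfies
\[
E_1(\psi)\leq p\log(w\sqrt N)+C_d,\qquad R(\psi)\leq\frac{C_d}{N^2w^2}.
\]
\end{prop}

\begin{proof}
On the unit sphere of $\mathbb R^d$, let $\mathcal B$ be the set of points within distance $w$ of $(1,\dots,1)/\sqrt d$. On $\mathcal B$, every coordinate is at least $1/(2\sqrt d)$. By rescaling a fixed bump function, choose a smooth antisymmetric function $g$ on the sphere such that:
\begin{itemize}
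\item $g$ vanishes outside $\mathcal B$, and within distance $c_dw$ of the walls $a_i=a_j$;
\item $|\nabla g|\leq C_d/w$;
\item in the chamber $a_1>\dots>a_d$, we have $0\leq g\leq1$, with $g=1$ on a ball of radius $c_dw$.
\end{itemize}

The Hermitian matrices with $\|A\|_2=1$ form a sphere of dimension $p$. On it, let $f(A)$ be the probability density proportional to $g(a)/\prod_{i<j}(a_i-a_j)$, where $a$ is the spectrum of $A$. View $A$ as the unit vector $\ket A=\sum A_{ij}\,e_i\otimes e_j$ of one site, and put
\[
\Psi=\int f(A)\,\ket A^{\otimes N}\,\dd A,\qquad\psi=\Psi/\|\Psi\| .
\]

\emph{Entanglement.} The state $\sigma=\int f(A)(\ket A\bra A)^{\otimes N}\dd A$ is separable, and $\ket\Psi\bra\Psi\leq\sigma$ by the Cauchy--Schwarz inequality. So $E_1(\psi)\leq-\log\|\Psi\|^2$. Now
\[
\|\Psi\|^2=\iint f(A)f(A')\big(1-\tfrac12\|A-A'\|_2^2\big)^N\,\dd A\,\dd A'.
\]
The last factor is positive on the support, and at least $1/2$ when $\|A-A'\|_2\leq N^{-1/2}$. The support of $f$ has diameter at most $2w$, so it splits into $J\leq C_d(w\sqrt N)^p$ cells of diameter at most $N^{-1/2}$. Two independent draws fall in the same cell with probability at least $1/J$. Hence $\|\Psi\|^2\geq1/(2J)$, which proves the first claim.

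\emph{Coefficients.} The vector $\Psi$ represents the operator $\int f(A)A^{\otimes N}\dd A$. This operator commutes with permutations and with every $U^{\otimes N}$, so it is scalar on each Schur--Weyl block. Thus $\Psi$ has the form of Theorem \ref{kahn}, with
\[
c(\lambda)=\sqrt{\mathcal M(\lambda)/\mathcal D(\lambda)}\int f(A)\chi_\lambda(A)\,\dd A\geq0 .
\]
Here $\mathcal D$, $\mathcal M$ and $\chi$ are the dimension, the multiplicity in $(\Cd)^{\otimes N}$, and the character.

Put $\ell_i=\lambda_i+d-i$, so that $|\ell|=N':=N+d(d-1)/2$. By the dimension formulas, $\mathcal M/\mathcal D$ is proportional to $1/\prod\ell_i!$. Weyl's character and integration formulas then show that $c(\lambda)$ is proportional to
\[
c_\ell=\int g(a)\,m_\ell(a)\,\dd a,\qquad m_\ell(a)=\Big(\frac{|\ell|!}{\prod\ell_i!}\Big)^{1/2}\prod_ia_i^{\ell_i}.
\]
This defines $c_\ell$ for all $\ell\in\mathbb N^d$ with $|\ell|=N'$, and we set it to zero if an entry is negative. It is antisymmetric in $\ell$. We may therefore extend both sums of Theorem \ref{kahn} to unordered vectors, which multiplies each by $d!$. This gives
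\begin{equation}\label{dirichlet}
R(\psi)\leq\frac{\sum_{|\ell|=N'+1}\sum_{i<j}(c_{\ell-e_i}-c_{\ell-e_j})^2}{d^2\sum_{|\ell|=N'}c_\ell^2}.
\end{equation}

\emph{Denominator.} Put $W=(w/\sqrt N)^{d-1}$. We have $\sum_{|\ell|=N'}m_\ell(a)m_\ell(a')=(a\cdot a')^{N'}$, so
\[
\sum c_\ell^2=\iint g(a)g(a')\big(1-\tfrac12\|a-a'\|^2\big)^{N'}\dd a\,\dd a'.
\]
Pairs in the same chamber contribute at least $c_dW$. Pairs in different chambers are at distance at least $c_dw$, so they contribute at most $C_dWe^{-c_dNw^2}$ in modulus. For $K_d$ large enough, $\sum c_\ell^2\geq c_dW$.

\emph{Numerator.} Fix $i<j$. For $|\ell|=N'+1$ put $x=\ell/(N'+1)$, so that $m_{\ell-e_i}=m_\ell\sqrt{x_i}/a_i$. If $x_i+x_j=0$, the corresponding term of \eqref{dirichlet} vanishes. Otherwise, the rotation field $\partial=a_j\partial_i-a_i\partial_j$ satisfies
\[
\partial m_\ell=(N'+1)\big(a_j\sqrt{x_i}+a_i\sqrt{x_j}\big)\big(m_{\ell-e_i}-m_{\ell-e_j}\big).
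\]
Integrating by parts on the sphere,
\[
|c_{\ell-e_i}-c_{\ell-e_j}|=\frac1{N'+1}\left|\int m_\ell\ \partial\Big(\frac g{a_j\sqrt{x_i}+a_i\sqrt{x_j}}\Big)\dd a\right|\leq\frac{C_d}{Nw\sqrt{x_i+x_j}}\int_{\mathcal B}m_\ell\,\dd a .
\]
Since $\sum_\ell(\int_{\mathcal B}m_\ell)^2=\iint_{\mathcal B\times\mathcal B}(a\cdot a')^{N'+1}\leq C_dW$, the terms with $x_i+x_j\geq1/(4d)$ contribute at most $C_dW/(Nw)^2$.

For the other terms, use $1/(x_i+x_j)\leq N'+1$ and $(\int_{\mathcal B}m_\ell)^2\leq|\mathcal B|\int_{\mathcal B}m_\ell^2$. The numbers $m_\ell(a)^2$ form a multinomial law, and $a_i^2+a_j^2\geq1/(2d)$. By Hoeffding's inequality, these terms contribute at most $C_dNe^{-c_dN}w^{2(d-1)}/(Nw)^2\leq C_dW/(Nw)^2$. Inserting both estimates in \eqref{dirichlet} ends the proof.
\end{proof}

\section{Formulas for the parities of a cat state}\label{parities}

We turn to \eqref{two}, where all constants must be universal. Let $e_0,\dots,e_{d-1}$ be a basis of $\Cd$. Fix integers $1\leq r\leq d-1$ and $n\geq d$. For $\beta\in\{\pm1\}^r$ put
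\[
\psi_\beta=\frac{\sqrt3}2\,e_0+\frac1{2\sqrt r}\sum_{j=1}^r\beta_je_j,\qquad\Omega\propto\sum_\beta\psi_\beta^{\otimes n},\qquad\|\Omega\|=1 .
\]
The state $\Omega$ has Schmidt rank at most $2^r$ across every cut. It consists of $r$ cats that share the reference mode $e_0$.

For a unit vector $u$, let $Z_u=1-2\ket u\bra u$. Then $Z_u^{\otimes n}$ is the parity of the number of particles found in $u$, the usual readout for GHZ states \cite{Bollinger}. Notice that $Z_{e_j}^{\otimes n}\Omega=\Omega$ for all $j\geq1$. For $x\perp e_1$, define
\[
\mu(x)=\bra\Omega Z_u^{\otimes n}\ket\Omega\quad\text{with }u\propto e_1+x,\qquad
\|x\|_*^2=\frac{n^2}r|x_0|^2+\frac{n^2}{r^2}\sum_{j=2}^r|x_j|^2+\frac nr\|x\|^2 .
\]

\begin{lem}\label{response}
We have $\mu(x)=1-2Q(x,x)+\varrho(x)$, where $Q$ is a symmetric $\mathbb R$-bilinear form and
\begin{gather*}
|Q(x,y)|\leq C\|x\|_*\|y\|_*,\qquad Q(ie_0,y)=\Lambda\im y_0,\qquad\frac{3n^2}{8r}\leq\Lambda\leq\frac{Cn^2}r,\\
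|\varrho(x)-\varrho(y)|\leq C\delta^3\|x-y\|_*\qquad\text{whenever }\|x\|_*,\|y\|_*\leq\delta\leq c .
\end{gather*}
\end{lem}

\begin{proof}
Let $L_x=\ket x\bra{e_1}-\ket{e_1}\bra x$, so that $L_x^2=-\ket x\bra x-\|x\|^2\ket{e_1}\bra{e_1}$. A direct computation gives
\[
Z_{e_1}Z_u=1+K,\qquad K=\frac{2(L_x^2-L_x)}{1+\|x\|^2}.
\]
All the overlaps $\langle\psi_{\beta'}|\psi_\beta\rangle$ lie in $[1/2,1]$. Give the pair $(\beta,\beta')$ a probability proportional to the $n$-th power of its overlap. Both marginals are then uniform, and
\begin{equation}\label{mu}
\mu(x)=\bra\Omega(1+K)^{\otimes n}\ket\Omega=\E\left[\Big(1+\frac{\bra{\psi_{\beta'}}K\ket{\psi_\beta}}{\langle\psi_{\beta'}|\psi_\beta\rangle}\Big)^n\right].
\end{equation}

In $K$, replace $\bra x$ by an independent row vector $y^T$ with $y_1=0$, and $\|x\|^2$ by $y^Tx$. Since $\|x\|\leq\|x\|_*$, this gives a function $\tilde\mu(x,y)$ that is holomorphic for $\|x\|_*,\|y\|_*\leq1/2$, with $\mu(x)=\tilde\mu(x,\bar x)$. Put
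\[
X=\frac n{\sqrt r}|\psi_{\beta'}^Tx|,\qquad X'=\frac n{\sqrt r}|y^T\psi_\beta| .
\]
The matrix elements of $nL_x$ and $nL_x^2$ between $\psi_{\beta'}$ and $\psi_\beta$ are at most $(X+X')/2$ and $XX'+1$ in modulus. So the integrand of \eqref{mu} is at most $\exp(C(1+X^2+X'^2))$ in modulus.

Now $X$ is bounded by $\|x\|_*$ plus the modulus of a Rademacher sum whose coefficients have Euclidean norm at most $\|x\|_*$. The same holds for $X'$ and $y$. Such sums are sub-Gaussian. By the Cauchy--Schwarz inequality, $|\tilde\mu|\leq C$ on a ball $\|x\|_*,\|y\|_*\leq c$.

Conjugation by $Z_{e_1}$ shows that $\tilde\mu(-x,-y)=\tilde\mu(x,y)$, so the Taylor series has only even terms. We apply Cauchy's estimates on complex lines, where the dimension plays no role. On the ball of radius $2\delta$, they bound the quadratic part by $C\delta^2$ and the sum of the higher terms by $C\delta^4$. A second application shows that this sum is $C\delta^3$-Lipschitz on the ball of radius $\delta$. This gives the stated bounds on $Q$ and $\varrho$.

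It remains to identify $Q$. We have $1+K=e^{-2L_x}+O(\|x\|^3)$. Writing $\mathbf L_x$ for the sum of $L_x$ over the $n$ particles, we find $Q(x,y)=\re\langle\mathbf L_x\Omega|\mathbf L_y\Omega\rangle$.

If $y\in\mathbb Ce_j$ with $j\geq2$, then $Z_{e_j}^{\otimes n}$ fixes $\mathbf L_{ie_0}\Omega$ and changes the sign of $\mathbf L_y\Omega$. If $y=e_0$, the first of these vectors is imaginary and the second is real. In both cases $Q(ie_0,y)=0$. Hence $Q(ie_0,y)=\Lambda\im y_0$, with $\Lambda=Q(ie_0,ie_0)\leq Cn^2/r$.

Finally, with $S=\ket{e_0}\bra{e_1}+\ket{e_1}\bra{e_0}$,
\[
\Lambda=\E\left[n(n-1)\frac{\bra{\psi_{\beta'}}S\ket{\psi_\beta}^2}{\langle\psi_{\beta'}|\psi_\beta\rangle^2}+n\frac{\bra{\psi_{\beta'}}S^2\ket{\psi_\beta}}{\langle\psi_{\beta'}|\psi_\beta\rangle}\right].
\]
The first numerator equals $3/(4r)$ when $\beta_1=\beta'_1$, which has probability at least $1/2$. The second numerator is at least $1/2$. Thus $\Lambda\geq3n(n-1)/(8r)+n/2\geq3n^2/(8r)$.
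\end{proof}

\section{Choice of the measurement and proof of its efficiency}\label{refine}

By a \emph{block} we mean $n$ particles in the state $V^{\otimes n}\Omega$, where $V$ is Haar-distributed on $U(d)$ and known. Its preparation does not depend on any estimate of $U$.

\begin{lem}\label{step}
There is a universal $c_2>0$ with the following property. Let $n\geq d$ and $\eps\leq c_2\sqrt{dr}/n$. Suppose that a known unitary $U_0$ satisfies $\Delta(U,U_0)\leq\eps^2$. Then single-particle measurements on the outputs of $m$ independent blocks give a unitary $U_1$ with
\[
\E\,\Delta(U,U_1)\leq\frac{\eps^2}{1000}+\frac{Cd^3}{mn^2}.
\]
\end{lem}

The variance term does not involve $r$. What the entanglement entropy buys is the range of $\eps$ over which the block responds linearly.

\begin{proof}
Let $\eta$ be a small universal constant, fixed at the end. The constants $C$ below do not depend on it. Put $c_2=\eta^4$ and $\omega=n\eps/\sqrt{dr}\leq\eta^4$. Write $U^*U_0=\lambda(1+D)$ with $\Tr D=0$. As $\eps\leq c_2$, we have $\|D\|_2^2=d\Delta/(1-\Delta)\leq2d\eps^2$, where $\Delta=\Delta(U,U_0)$.

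\emph{The measurement.} Put $t=\eta\sqrt r/n$ and
\[
O=\exp\Big(it\sum_{j=1}^r\big(\ket{e_0}\bra{e_j}+\ket{e_j}\bra{e_0}\big)\Big).
\]
Measure each output particle of a block in the basis $(U_0VOe_j)_j$. For $1\leq j\leq r$, let $P_j=\pm1$ be the parity of the number of outcomes $j$. With $\vartheta=t\sqrt r\leq\eta$, we have
\[
b:=Oe_1=e_1+\frac{i\sin\vartheta}{\sqrt r}\,e_0+\frac{\cos\vartheta-1}r\sum_{j=1}^re_j .
\]
Let $\perp$ denote projection on $e_1^\perp$, and put $x^0=b_\perp/b_1$. The formula for $b$ gives
\begin{equation}\label{offset}
\|b-e_1\|\leq\eta,\qquad\|te_0\|_*\leq2\eta,\qquad\|x^0-ite_0\|_*\leq C\eta^2 .
\end{equation}
Set $D^V=V^*DV$ and $z=D^Vb$. The vector $V^*U^*U_0VOe_1$ is proportional to $b+z$. So, when $b_1+z_1\neq0$,
\[
\E[P_1|V]=\mu(x),\qquad x=x^0+\frac{z_\perp-z_1x^0}{b_1+z_1}.
\]

\emph{Moments.} For fixed unit vectors $u,u'$,
\begin{equation}\label{moment}
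\big\|\bra uD^V\ket{u'}\big\|_{L^4}\leq C\|D\|_2/d\leq C\eps/\sqrt d .
\end{equation}
By polarization it is enough to check this for $u=u'$. Write $Vu=G/\|G\|$ with $G$ a standard complex Gaussian vector, whose norm is independent of its direction. The quadratic form $\bra GD\ket G$ has mean zero and second moment $\|D\|_2^2$. Its $L^4$ norm is thus at most $C\|D\|_2$, by Gaussian hypercontractivity. Since $\E\|G\|^8\geq d^4$, \eqref{moment} follows.

The weights of the coordinates in $\|\cdot\|_*^2$ add up to at most $3n^2/r$, because $n\geq d$. Hence $Y:=\|z_\perp\|_*+|z_1|$ satisfies $\|Y\|_{L^4}\leq C\omega$.

\emph{Linearization.} On the event $Y\leq\eta$ we have $\|x-x^0-z_\perp\|_*\leq C\eta Y$. Lemma \ref{response} and \eqref{offset} then give
\[
\mu(x)-\mu(x^0)=-2Q(x+x^0,x-x^0)+O(\eta^3Y)=-4t\Lambda\im z_0+O(\eta^2Y+Y^2).
\]
On the event $Y>\eta$, we have $|\E[P_1|V]-\mu(x^0)|\leq2\leq2Y^2/\eta^2$ and $|t\Lambda z_0|\leq C\eta Y\leq CY^2$. Moreover, by \eqref{offset} and \eqref{moment}, $t\Lambda(z_0-D^V_{01})$ has $L^2$ norm at most $C\eta^2\omega$. Altogether,
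\begin{equation}\label{linear}
\E[P_j|V]=\mu(x^0)-4t\Lambda\im D^V_{0j}+\zeta_j,\qquad\|\zeta_j\|_{L^2}\leq C\Big(\eta^2\omega+\frac{\omega^2}{\eta^2}\Big)\leq C\eta^2\omega .
\end{equation}
We have proved this for $j=1$. It holds for all $j\leq r$, because $\Omega$, $O$ and Haar measure are invariant under permutations of $e_1,\dots,e_r$.

\emph{The estimator.} The matrices $T_j=V\ket{e_0}\bra{e_j}V^*$ are orthonormal and traceless, and $D^V_{0j}=\Tr T_j^*D$. By Schur's lemma, $\E[\Tr(T_j^*B)\,T_j]=B/p$ for every traceless $B$. Also, the law of $T_j$ is invariant under multiplication by a phase. Therefore
\[
\E[\im D^V_{0j}\ T_j]=\frac D{2ip},\qquad\big\|\E[\zeta_jT_j]\big\|_2\leq\frac{\|\zeta_j\|_{L^2}}{\sqrt p},
\]
where the inequality follows by pairing with $B$ and using Cauchy--Schwarz. Define
\[
\hat D=\frac p{2it\Lambda r}\sum_{j=1}^r\big(P_j-\mu(x^0)\big)T_j .
\]
Since $t\Lambda\geq3\eta n/(8\sqrt r)$, equation \eqref{linear} and the orthonormality of the $T_j$ give
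\[
\|\E\hat D-D\|_2\leq C\eta\eps\sqrt d,\qquad\|\hat D\|_2^2\leq\frac{Cd^4}{\eta^2n^2}.
\]

Let $\bar D$ be the mean of $\hat D$ over the $m$ blocks, and let $U_1$ be a unitary nearest to $U_0(1+\bar D^*)$ in Hilbert--Schmidt norm. It is also nearest to $|\lambda|U_0(1+\bar D^*)$. That matrix is within $\|\bar D-D\|_2$ of $|\lambda|U_0(1+D^*)$, which equals $U$ up to a phase. Hence
\[
\E\,\Delta(U,U_1)\leq\frac4d\,\E\|\bar D-D\|_2^2\leq C\eta^2\eps^2+\frac{Cd^3}{\eta^2mn^2}.
\]
It remains to fix $\eta$ small enough.
\end{proof}

\section{Count of the particles and final result}\label{final}

We apply Lemma \ref{step} on successive scales. Coarse scales are cheap and are repeated more often, as in \cite{Higgins,HKOT}.

\begin{prop}\label{ladder}
Let $k\geq1$, $1\leq r\leq d-1$ and $0<\eps<1$. Risk at most $129\eps^2$ can be reached with at most
\begin{equation}\label{count}
\frac{C_3d^3}{\eps^2(d+n_*)},\qquad n_*=\min\{k,\sqrt{dr}/\eps\},
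\end{equation}
particles, where $C_3\geq1$ is universal. The probe is pure, has no ancilla, is $k$-producible, and has Schmidt rank at most $2^r$ across every cut of the line. The particles are measured one at a time, in adaptively chosen bases.
\end{prop}

\begin{proof}
Distances are measured by $\sqrt\Delta$. Let $\eps_j=2^j\eps$, and let $J$ be the least index with $\eps_J\geq1$. We start from the estimate $U^{(J)}=1$, and build $U^{(j)}$ for $j=J-1,\dots,0$. Put
\[
n_j=\min\{k,\lfloor c_2\sqrt{dr}/\eps_{j+1}\rfloor\}.
\]

Suppose that $U^{(j+1)}$ is within $\eps_{j+1}$ of $U$. If $n_j<d$, we use Theorem \ref{base}. If $n_j\geq d$, we use Lemma \ref{step} with $m=\lceil Cd^3/(n_j\eps_j)^2\rceil$, followed by Markov's inequality. The rounding is harmless, since $(n_j\eps_j)^2\leq d^2$. In both cases we get an estimate within $\eps_j/3$ of $U$ with probability at least $2/3$. The number of particles used is at most
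\[
\frac{Cd^3}{\eps_j^2(d+n_j)}\leq\frac{C\,2^{-j}d^3}{\eps^2(d+n_*)}.
\]

Repeat this $40(j+1)$ times, and select an estimate that is within $2\eps_j/3$ of more than half of the estimates. By Hoeffding's inequality, except with probability $8^{-j}$, such an estimate exists and is within $\eps_j$ of $U$. We take it as $U^{(j)}$ if it exists and is within $3\eps_j$ of $U^{(j+1)}$. Otherwise we set $U^{(j)}=U^{(j+1)}$. Summing the numbers of particles over $j$ gives \eqref{count}.

Say that stage $j$ fails if $U^{(j)}$ is farther than $\eps_j$ from $U$. The first failure occurs at stage $j$ with probability at most $8^{-j}$. In that case the final error is at most $\eps_{j+1}+3\sum_{i\leq j}\eps_i\leq8\eps_j$. So the risk is at most $\eps^2+64\sum_j8^{-j}\eps_j^2\leq129\eps^2$.

The sizes and the states of all blocks are chosen before any measurement. We place the blocks one after another on the line, so that a cut meets at most one of them. Finally, some fixed value of the random choices in the preparation has a Bayes risk no larger than the average. This gives a pure probe.
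\end{proof}

We can now state the results of the paper.

\begin{thm}\label{main}
Consider the estimation of $U\in SU(d)$, $d\geq2$, from $N\geq1$ parallel uses, with cost $\Delta$. The following hold both for the Haar prior and in the minimax sense.

\emph{(a)} For every $E\geq0$, up to factors depending only on $d$,
\[
\inf_{E_1(\rho)\leq E}R(\rho)\ \asymp_d\ \max\left\{\frac{e^{-2E/(d^2-1)}}N,\ \frac1{N^2}\right\}.
\]

\emph{(b)} For every integer $k\geq1$ and every $s\geq1$, up to universal factors,
\[
\inf_{\rho\in\mathcal P(k,s)}R(\rho)\ \asymp\ \min\left\{1,\ \frac{d^3}{N(d+\kappa)}\right\},\qquad\kappa=\min\left\{k,\frac{Ns}{d^2},\frac Nd\right\}.
\]

The lower bounds allow arbitrary finite-dimensional ancillas and collective measurements. The upper bound in \emph{(a)} uses one $d$-dimensional ancilla per particle. The upper bound in \emph{(b)} uses a pure probe without ancilla, of Schmidt rank at most $2^s$ across every cut of the line, and adaptive single-particle measurements.
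\end{thm}

\begin{proof}
We start with (b). For the lower bound we use Proposition \ref{sud} once for each term of $\kappa$. With $n=k$, we have $E_n=0$. With $n=\lceil Ns/d^2\rceil$, Lemma \ref{chop} gives $E_n\leq2d^2\log2\leq Cp$. The term $N/d$ is covered by the second bound in \eqref{lb}.

For the upper bound, take $r=\min\{\lfloor s\rfloor,d-1\}$, so that $Nr/d^2\geq\kappa/2$. Put $\eps^2=2C_3^2d^3/(N(d+\kappa))$. If $\eps\geq1$ there is nothing to prove. Otherwise,
\[
\frac{dr}{\eps^2}=\frac{Nr(d+\kappa)}{2C_3^2d^2}\geq\frac{\kappa^2}{4C_3^2},
\]
so $d+n_*\geq(d+\kappa)/(2C_3)$. The number \eqref{count} is then at most $N$. We apply Proposition \ref{ladder} and leave the unused particles in a product state.

In (a), the lower bound is \eqref{lb} with $n=1$. For the upper bound, let $C_d$ be the constant of Proposition \ref{squeezed}, and put
\[
w=\min\Big\{\frac1{2\sqrt d},\ \frac{e^{(E-C_d)/p}}{\sqrt N}\Big\}.
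\]
If $w\geq K_d/\sqrt N$, that proposition gives the claim. If not, then $N$ or $E$ is bounded in terms of $d$. The claimed risk is then of order $1/N$, and (b) with $k=1$ attains it with a product probe.
\end{proof}

\section{Conclusion}

We have found the optimal risk, up to constants, across the range between unentangled and unrestricted probes. The $1/N^2$ rate needs a total entanglement of $\frac{d^2-1}2\log N+O(1)$, yet it can be reached with a single ebit across each cut. For $N\geq d^3$, the best dependence on the dimension needs of order $d$ ebits across a cut on average, which is exponential in the number of qubits on which $U$ acts.

Theorem \ref{master} is not tied to $SU(d)$. It turns a Bayesian precision achieved in any model $\exp(-i\sum_a\theta_aH_a)$ into a lower bound on the entanglement of the probe.

We have not shown that the upper bound in (a) holds uniformly in $d$, nor that the one in (b) holds in diamond distance. All our results concern noiseless parallel uses. Sequential schemes can replace entanglement by repeated passes through the device \cite{HKOT}.

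\end{document}
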